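# On Wrong Limits of Proximal Algorithms for SQRT-Lasso Optimization: When to Worry About the Nonsmooth Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SQRT-Lasso loss is nondifferentiable only at points that interpolate the data, and Li et al. (2016) argue that proximal algorithms can ignore these points. We determine how far this advice extends. We construct a Gaussian design in dimension $d$ whose covariance has unit diagonal and largest eigenvalue $O(\log d)$, and which obeys the usual restricted isometry bound for an i.i.d. Gaussian matrix. The SQRT-Lasso solution is unique, sparse and accurate, and the loss is smooth around it. Yet with high probability, proximal gradient descent with line search, started at zero, converges to an interpolator that misses almost the entire signal. The order $\log d$ is sharp: below it, the same algorithm finds a minimizer from every initial point. We also construct designs on which the pathwise optimization scheme fails.

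## 1 Introduction

Line search is the usual way to run proximal gradient descent (Prox-GD) when the curvature of the loss is unknown. For a convex loss with a Lipschitz gradient it is always safe. In particular, it solves the Lasso for every design (Beck and Teboulle, 2009). We ask when it remains safe for a loss that is smooth except at overfitted models.

**SQRT-Lasso.** Consider $y=X\theta^*+\epsilon$, where $X\in\mathbb R^{n\times d}$, the noise $\epsilon\sim N(0,\sigma^2I_n)$ is independent of $X$, and $\theta^*$ has support $S$ of size $s^*$. Put $A=X/\sqrt n$ and $b=y/\sqrt n$. The SQRT-Lasso of Belloni et al. (2011) minimizes
$$F_\lambda(\theta)=\|b-A\theta\|_2+\lambda\|\theta\|_1 .$$
Its advantage over the Lasso is that the tuning $\lambda\asymp\sqrt{\log d/n}$ does not involve $\sigma$.

**Existing Guarantees for SQRT-Lasso Optimization.** Li et al. (2016) prove fast local convergence of Prox-GD and proximal Newton for sub-Gaussian designs with bounded covariance eigenvalues. They observe global convergence under a pathwise scheme and leave its proof open. Bunea et al. (2014) use steps proportional to the residual norm, and assume that this norm stays away from zero. Boccacci et al. (2025, Theorem 1) state that the same iteration converges to the minimizer whenever it is unique. For a different algorithm, iteratively reweighted least squares, Mayrink Verdun et al. (2024) obtain global linear convergence under a null-space-type condition.

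**Our Motivations.** These results suggest that proximal algorithms work whenever the estimator does, since a penalty that keeps the solution from overfitting should do the same for the iterates. We show that this is false, even for nearly ideal designs.

**Our Contributions.** Take $\lambda=C_1\sqrt{\log d/n}$ with a large constant $C_1$.

1. We give a Gaussian design with covariance $\|\Sigma\|=O(\log d)$ and restricted isometry constants $O(\sqrt{k\log d/n})$ at every sparsity level $k$. From zero, Prox-GD converges to an interpolator with relative error at least $1-o(1)$. A signal-to-noise ratio of order $\sqrt{\log d}$ suffices, and $s^*=1$ is allowed (Theorem 2 and Corollary 3).
2. If the step size is floored at $\sigma$ or below, Prox-GD needs $\Omega(\|\theta^*\|_2/(\sigma\log^{3/2}d))$ iterations to escape (Corollary 4).
3. If $\|\Sigma\|\le\log d$, Prox-GD converges from every initial point. For general $\lambda$, the threshold is $\|\Sigma\|\asymp n\lambda^2$ (Theorem 5).
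4. The pathwise scheme can fail too (Theorem 6).

**Hardness of Analysis.** Line search has long been known to fail on specially built nonsmooth functions (Wolfe, 1975). The closest result is that of Asl and Overton (2020) for $a|x_1|+\sum_{i\ge2}x_i$. We borrow their idea of comparing the guaranteed descent with a lower bound that is affine in the sum of the steps. Their function has the same slope everywhere and no minimizer. Ours has a smooth minimizer that attracts nearby iterates, and its nonsmooth set is random and has codimension $n$. We must show that the iterates travel from zero to a steep part of this set and never leave it, although the steps depend on the data.

**Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $A_j$ for the $j$-th column of $A$, and $\mathcal S_\lambda$ for soft thresholding. Let $r(\theta)=b-A\theta$ and $e=\epsilon/\sqrt n$. The all-ones vector is $\mathbf 1\in\mathbb R^m$, and $P=I-\mathbf 1\mathbf 1^\top/m$. "W.h.p." means with probability tending to one as $n\to\infty$, uniformly in the other parameters. Throughout, $\sigma>0$ and $d\ge2$.

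## 2 Algorithm

### 2.1 Proximal Gradient Descent

At a point $\theta$, let $u=r(\theta)/\|r(\theta)\|$. If $r(\theta)=0$, let $u$ be any unit vector. A step of size $\eta>0$ minimizes
$$Q(x)=u^\top r(x)+\frac{\|x-\theta\|^2}{2\eta}+\lambda\|x\|_1,$$
which gives $\theta^+=\mathcal S_{\eta\lambda}(\theta+\eta A^\top u)$. The step *passes* the line search test if $F_\lambda(\theta^+)\le Q(\theta^+)$. Its *excess* is $\pi=\max\{F_\lambda(\theta^+)-Q(\theta^+),0\}$. Every step $\eta\le\|r(\theta)\|/\|A\|^2$ passes (Appendix A).

A *run* is a finite or infinite sequence $\theta_0,\theta_1,\dots$ generated by steps $\eta_0,\eta_1,\dots$. The steps may depend on the data in any way.

### 2.2 Step Size Rules

We consider the following standard rules.

- **Doubling search.** Start from the previous step. If it fails, halve it until it passes. Otherwise, double it as long as the doubled step passes and is at most a fixed bound $\bar\eta$. The bound and the first trial step $\eta\le\bar\eta$ are arbitrary. This is the search in Algorithm 1 of Li et al., without its floor $1/L_{\max}$ and with the test enforced at every step, as their analysis requires.
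- **Backtracking.** Start from $\eta_{t-1}$ (Beck and Teboulle, 2009) or from $2\eta_{t-1}$ (Nesterov, 2013), and halve until the step passes.
- **Residual steps.** Take $\eta_t=\kappa\|r(\theta_t)\|$ with $\kappa\le\|A\|^{-2}$ (Bunea et al., 2014; Boccacci et al., 2025).

All three are *gradual* in the following sense. Every step passes, and for $t\ge1$ there is a chain $\eta_{t-1}=h_0,h_1,\dots,h_k=\eta_t$ such that $h_i\le2h_{i-1}$ and $h_1,\dots,h_k$ all pass at $\theta_t$.

## 3 Theoretical Analysis

### 3.1 A Design with Decoys

Let $K\ge10^4$ be an absolute integer constant, fixed in the proof, and let $m=Kn$. Let $\theta^*\ne0$ be supported on the first $d-m$ coordinates, and assume
$$\lambda\ge16\sqrt{\log d/n},\qquad \lambda\sqrt{s^*}\le1/10. \tag{1}$$
Each row $x$ of $X$ is generated independently from $z\sim N(0,I_d)$ by
$$x_j=\begin{cases}z_j,&j\le d-m,\\[2pt] \gamma\,\dfrac{z^\top\theta^*}{\|\theta^*\|}+\sqrt{1-\gamma^2}\,z_j,&j>d-m.\end{cases} \tag{2}$$
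In this section $\gamma=5\lambda\le1/2$. We call the last $m$ features *decoys*. Under the usual tuning, their correlation with the signal is only of order $\sqrt{\log d/n}$.

**Lemma 1.** *Under (1) and (2), the following hold w.h.p.*

**(i)** *The covariance $\Sigma$ has unit diagonal, and $\|\Sigma\|$ and $\|\Sigma^{-1}\|$ are $O(n\lambda^2)$.*

**(ii)** *For every $k$ and every $k$-sparse $v$, we have $\big|\|Av\|-\|v\|\big|\le8\lambda\sqrt k\,\|v\|$.*

**(iii)** *$F_\lambda$ has a unique minimizer $\hat\theta$. It is supported in $S$, and*
$$\|r(\hat\theta)\|\ge\sigma/2,\qquad\|\hat\theta-\theta^*\|\le4\sigma\lambda\sqrt{s^*}.$$

The proof is in Appendix B. For $\lambda\asymp\sqrt{\log d/n}$, the estimator attains the standard rate and selects no decoy. Moreover, the sparse eigenvalues, on which the local analysis of Li et al. rests, are $1+o(1)$ at every level $o(n/\log d)$.

### 3.2 Convergence of Prox-GD to a Wrong Point

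**Theorem 2.** *There are absolute constants $K$ and $c>0$ such that the following holds. Assume (1) and (2), and suppose that*
$$\sigma\le\tau:=\frac{c\,\|\theta^*\|}{\lambda\sqrt n}.$$
*Then w.h.p., every run from $\theta_0=0$ with total excess at most $\tau$, and with $\eta_t\le2\tau$ for $t\ge1$, satisfies $\sum_t\eta_t\le\tau$ and*
$$\|[\theta_t]_S\|\le2\tau,\qquad F_\lambda(\theta_t)\ge\|\theta^*\|/6\qquad\text{for all }t. \tag{3}$$

The proofs for this subsection are in Appendices C and D. Since $\tau=O(\|\theta^*\|/\sqrt{\log d})$, every iterate has relative error at least $1-o(1)$. The objective is also far from optimal, because $F_\lambda(\theta^*)\le(1/10+o(1))\|\theta^*\|$.

The theorem shows that steps in $(\tau,2\tau]$ are always rejected. A gradual rule cannot cross this range, so it needs no assumption on the step sizes.

**Corollary 3.** *On the event of Theorem 2, (3) holds for every gradual rule started at zero, whatever its first step. Under each rule of Section 2.2, the iterates converge to, or halt at, a non-optimal point $\theta_\infty$ with $X\theta_\infty=y$.*

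**Remark.** Corollary 3 shows that Theorem 1 of Boccacci et al. (2025) needs a further hypothesis. Its proof treats every fixed point of the iteration as a minimizer, but interpolators are also fixed points. Restarting when the residual becomes zero does not help: for small $\kappa$, the residual vanishes only in the limit.

**Remark.** Proximal Newton from zero has no first step on this instance. The Hessian of the loss at zero is $A^\top(I-bb^\top/\|b\|^2)A/\|b\|$, which annihilates $\theta_\infty$. The Newton model at $h\theta_\infty$, $h>0$, therefore equals $F_\lambda(0)-h\,(F_\lambda(0)-F_\lambda(\theta_\infty))$, which is unbounded below.

Algorithm 1 of Li et al. never lets the step fall below $1/L_{\max}$. Their analysis needs $L_{\max}$ to exceed the curvature at the solution, which is of order $1/\sigma$. Such a floor cannot give a fast escape.

**Corollary 4.** *In the setting of Theorem 2, let $d\le2m$ and $L_{\max}\ge1/\sigma$. Modify a gradual rule so that it may take steps of size $1/L_{\max}$ without testing them. Then w.h.p., (3) holds for at least the first*
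$$c'\,\frac{\|\theta^*\|}{\sigma\,(\lambda\sqrt n)^3}$$
*iterations from zero, where $c'>0$ is an absolute constant.*

### 3.3 Sharpness of the Threshold

**Theorem 5.** *Let the rows of $X$ be i.i.d. $N(0,\Sigma)$ with $\Sigma_{jj}\le1$, and suppose that*
$$\lambda\ge160\sqrt{\max\{\log d,\|\Sigma\|\}/n}.$$
*With probability at least $1-e^{-n/8}$, Prox-GD with the doubling search converges to a minimizer of $F_\lambda$ from every initial point.*

The proof is in Appendix E. Thus $\|\Sigma\|\le n\lambda^2/160^2$ guarantees convergence, while $\|\Sigma\|=O(n\lambda^2)$ permits failure of the same algorithm. A guarantee for the algorithm must pay for $\|\Sigma\|$ in the tuning, even when the estimator does not.

## 4 Limits of the Pathwise Optimization Scheme

The pathwise scheme uses a grid $\lambda_{[0]}>\dots>\lambda_{[N]}$ with $\lambda_{[0]}=\|A^\top b\|_\infty/\|b\|$, and starts at zero. Stage $i\ge1$ runs Prox-GD with $\lambda_{[i]}$ from the previous output until
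$$\omega_{\lambda_{[i]}}(\theta):=\min_{\xi\in\partial\|\theta\|_1}\|A^\top u-\lambda_{[i]}\xi\|_\infty\le\varepsilon_{[i]}.$$
Li et al. recommend $\varepsilon_{[i]}=\lambda_{[i]}/4$ for $i<N$. We regard the stages together as one run, generated by a gradual rule.

**Theorem 6.** *Let $\|\theta^*\|=1$, $\sigma\le n^{-2}$ and $\lambda_{[N]}=C\sqrt{\log d/n}$. In each case below, w.h.p., Lemma 1(iii) holds at $\lambda_{[N]}$, but $\sup_t\|[\theta_t]_S\|=o(1)$.*

**(I) Every grid.** *The design is (2) with $\theta^*=(1,0,\dots,0)^\top$ and $m=d-1=n^3$, for suitable absolute constants $\gamma<1$ and $C$. The grid and the final tolerance are arbitrary. For $i<N$, the tolerance is $\lambda_{[i]}/4$ and is checked before every step, including the first step of the stage.*

**(II) Every tolerance.** *Fix $\varrho\in(0,1)$ and suitable constants $K,C$ depending on $\varrho$. Let $d=s^*+Kn$, where $\lambda_{[N]}\sqrt{s^*}\le1/10$. The signal and design, given in Appendix F, satisfy $\|A_j\|=1+o(1)$ and $\|A\|^2=O(n/s^*)$. The grid satisfies $\lambda_{[1]}\le\varrho\lambda_{[0]}$, and the stopping rules are arbitrary.*

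The proof is in Appendix F. In (II) we may take $s^*\asymp n/\log d$, so the failure again occurs with largest Gram eigenvalue $O(\log d)$. The rows of that design are not independent.

## 5 Discussion and Conclusions

For Gaussian designs under the usual tuning, the bounded-eigenvalue assumption can be relaxed to $\|\Sigma\|\lesssim\log d$ without losing global convergence of Prox-GD, and no further. Restricted isometry of the usual order cannot replace it. The trap is built from about $n$ features acting together, which conditions at sparsity level $o(n/\log d)$ cannot detect.

Our examples contradict neither the local theorems of Li et al. nor their conjecture for bounded eigenvalues. We have not optimized the constants, and Theorem 5 asserts convergence without a rate. Theorem 2 does not cover rules that jump over the rejected range of step sizes. Whether such a rule can be safe for all designs is left open.

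## Appendix A: Preliminary Results

**One step.** Let $G=(\theta-\theta^+)/\eta$. The optimality condition for $\theta^+$ reads
$$G=-A^\top u+\lambda\xi,\qquad\xi\in\partial\|\theta^+\|_1. \tag{A.1}$$
The model $Q$ is $1/\eta$-strongly convex, and $Q(x)\le F_\lambda(x)+\|x-\theta\|^2/(2\eta)$. Hence, for all $x$,
$$F_\lambda(\theta^+)\le F_\lambda(x)+\frac{\|x-\theta\|^2-\|x-\theta^+\|^2}{2\eta}+\pi. \tag{A.2}$$
Write $r=r(\theta)$ and $r^+=r(\theta^+)=r+\eta AG$. Then $F_\lambda(\theta^+)-Q(\theta^+)=\|r^+\|-u^\top r^+-\eta\|G\|^2/2$, and
$$\|r^+\|-u^\top r^+\le\min\Big\{2\eta\|AG\|,\ \frac{\eta^2\|AG\|^2}{2\|r\|}\Big\}. \tag{A.3}$$
The first bound is the triangle inequality. The second, for $r\neq0$, follows from $2\|r\|\|r^+\|\le\|r\|^2+\|r^+\|^2$. Consequently $\pi\le2\eta\|A\|^2$, and every $\eta\le\|r\|/\|A\|^2$ passes.

**Gaussian matrices.** Let $W$ be a $k\times l$ standard Gaussian matrix. We use Gaussian concentration and two classical facts.

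- **(G1)** With probability at least $1-2e^{-t^2/2}$, we have $\big|\|Wv\|-\sqrt k\big|\le\sqrt l+t$ for all unit $v$ (Davidson and Szarek, 2001).
- **(G2)** For bounded $\mathcal K\subset\mathbb R^l$ and $z\sim N(0,I_l)$, Chevet's inequality gives $\mathbb E\sup_{\mathcal K}\|Wv\|\le\sqrt k\,\sup_{\mathcal K}\|v\|+\mathbb E\sup_{\mathcal K}z^\top v$ (Gordon, 1985).

**Lemma A.1.** *Let $X$ have i.i.d. $N(0,\Sigma)$ rows with $\Sigma_{jj}\le1$. With probability at least $1-e^{-n/8}$,*
$$\|Av\|\le2\|\Sigma\|^{1/2}\|v\|+8\sqrt{\log d/n}\,\|v\|_1\quad\text{for all }v.$$

*Proof.* Let $\mathcal K$ be the image under $\Sigma^{1/2}$ of the set on which the right side is at most one. Then $\sup_{\mathcal K}\|v\|\le1/2$. Since $\mathbb E\|\Sigma^{1/2}z\|_\infty\le\sqrt{2\log2d}\le2\sqrt{\log d}$, we also have $\mathbb E\sup_{\mathcal K}z^\top v\le\sqrt n/4$. By (G2), $\sup_{\mathcal K}\|Wv\|$ has mean at most $3\sqrt n/4$. It is $1/2$-Lipschitz in $W$, so it exceeds $\sqrt n$ with probability at most $e^{-n/8}$. ∎

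**Lemma A.2.** *Let $Z\in\mathbb R^{n\times m}$ have i.i.d. $N(0,1/n)$ entries, with $m\ge10^4n$. W.h.p., $\|Z\|^2\le1.05\,m/n$, $\|Z\mathbf 1\|\le2\sqrt m$, and*
$$\|(Z^\top v-\mu\mathbf 1)_J\|^2\ge0.7\,(m/n)\|v\|^2$$
*for all $v\in\mathbb R^n$, all $\mu\in\mathbb R$ and all $J$ with $|J|\ge0.999m$.*

*Proof.* The first two claims follow from (G1). For fixed $J$, minimizing over $\mu$ projects $(Z^\top v)_J$ onto a fixed subspace of dimension $|J|-1$. By (G1), except with probability $2e^{-0.01125m}$, this projection has norm at least
$$\big(\sqrt{|J|-1}-\sqrt n-0.15\sqrt m\big)\|v\|/\sqrt n\ge0.839\sqrt{m/n}\,\|v\|$$
for all $v$. There are at most $(1000e)^{m/1000}\le e^{0.008m}$ sets $J$, so a union bound finishes the proof. ∎

## Appendix B: Proof of Lemma 1

We first treat the minimizer by the primal-dual witness method (Wainwright, 2009), in a form that also serves Theorem 6.

**Lemma B.1.** *Let $d\ge n$, and suppose the singular values of $A_S$ lie in $[0.98,1.02]$ w.h.p. For $j\notin S$, suppose $A_j=\gamma_jA\theta^*/\|\theta^*\|+\zeta_j$, where $0\le\gamma_j\le\gamma$ and $\zeta_j$ is centered Gaussian with covariance at most $I/n$, independent of $(A_S,e)$. If*
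$$\lambda\sqrt{s^*}\le1/10,\qquad(1-\gamma\sqrt{s^*})\lambda\ge3\sqrt{\log d/n},$$
*then Lemma 1(iii) holds w.h.p.*

*Proof.* Since $s^*=o(n)$, w.h.p. the distance from $e$ to the range of $A_S$ is at least $\sigma/2$. Also $\|e\|\le2\sigma$ and $\|A_S^\top e\|_\infty\le\sigma\lambda$ w.h.p. On vectors supported in $S$, the loss is then strictly convex and at least $\sigma/2$.

Let $\hat\theta$ minimize $F_\lambda$ over these vectors, with residual $\hat r$ and unit residual $\hat u$. Then $\|A_S^\top\hat u\|_\infty\le\lambda$, and $\hat u$ is independent of each $\zeta_j$. So w.h.p., for all $j\notin S$,
$$|A_j^\top\hat u|\le\gamma\lambda\sqrt{s^*}+2\sqrt{\log d/n}<\lambda.$$
It follows that $F_\lambda(\theta)\ge\hat u^\top r(\theta)+\lambda\|\theta\|_1\ge\hat u^\top b=F_\lambda(\hat\theta)$, with strict inequality unless $\theta$ is supported in $S$. Thus $\hat\theta$ is the unique minimizer.

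Finally, $\Delta=(\hat\theta-\theta^*)_S$ satisfies $A_S^\top A_S\Delta=A_S^\top(e-\hat r)$, and $\|\hat r\|\le2\sigma+1.02\|\Delta\|$. Therefore $0.96\|\Delta\|\le\lambda\sqrt{s^*}(3\sigma+1.02\|\Delta\|)$, which gives the error bound. ∎

Now normalize $\|\theta^*\|=1$. The design (2) can be written as
$$A=\big[\,V,\ \gamma f\mathbf 1^\top+\sqrt{1-\gamma^2}\,Z\,\big],\qquad f=A\theta^*, \tag{B.1}$$
where $[V,Z]$ has i.i.d. $N(0,1/n)$ entries. For $v=(q,w)$, put $v'=(q,\sqrt{1-\gamma^2}\,w)$ and $\Gamma v=v'+\gamma(\mathbf 1^\top w)\theta^*$.

**(i)** The diagonal is one by (2), and $\Sigma=\Gamma^\top\Gamma$. The map $\Gamma$ is block triangular, with $\|\Gamma\|\le1+\gamma\sqrt m$ and $\|\Gamma^{-1}\|\le2(1+\gamma\sqrt m)$. Since $\gamma^2m=25Kn\lambda^2$, the claim follows.

**(ii)** Apply (G1) with $t=2\sqrt{k\log d}$, and take a union bound over all $k$ and all supports. W.h.p., every $k$-sparse $v'$ satisfies
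$$\big|\|[V,Z]v'\|-\|v'\|\big|\le3\sqrt{k\log d/n}\,\|v'\|\le\tfrac3{16}\lambda\sqrt k\,\|v'\|. \tag{B.2}$$
We have $Av=[V,Z]v'+\gamma(\mathbf 1^\top w)f$ and $\|v-v'\|\le\gamma^2\|v\|\le2.5\lambda\|v\|$. Also $\|f\|\le1.01$ w.h.p. The total error is at most $(3/16+2.5+5.05)\lambda\sqrt k\,\|v\|$.

**(iii)** Apply Lemma B.1, using (B.2) for $A_S$ and the bound $\gamma\sqrt{s^*}\le1/2$. ∎

## Appendix C: Intermediate Result for Theorems 2 and 6

The following lemma is deterministic, and allows step $t$ to use its own parameter $\lambda_t$. We write $T_t=\sum_{i<t}\eta_i$, and $r_t,u_t,G_t,\pi_t$ for the quantities at step $t$.

**Lemma C.1.** *For $\nu\in(0,1)$ and $\alpha\in(0,1]$, there are $C_0\ge1$ and $c_0>0$ with the following property. Let*
$$A=[\,V,\ g\phi\mathbf 1^\top+U\,],\qquad g>0,\quad\|\phi\|=1,\quad U\mathbf 1=0,$$
*where $U$ has $m$ columns. Let $M\ge\max\{\|U\|^2,5\}$, $\beta=g^2m$ and $\chi=\|U^\top\phi\|\sqrt M+5$. Suppose*
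$$\|b-\phi\|\le\delta,\qquad M/\beta\le\delta\le c_0\sqrt{M/\beta},$$
*and set $\tau_0=C_0\delta/M$. Consider a run $\theta_t=(q_t,w_t)$ from zero with $\nu g\ge\lambda_0\ge\lambda_1\ge\dots>0$, with total excess at most $\delta$, and with $\eta_t\le2\tau_0$ for $t\ge1$. Assume:*

**(a)** *$\|Vq\|\le2\|q\|+\lambda_t\|q\|_1/2$ for all $q$ and $t$.*

**(b)** *$\|G_t\|^2\ge2(\chi\lambda_t/g+\alpha M)$ at every step for which $|\phi^\top u_t|\le(1+\nu)/2$, $T_t\le\tau_0$, $g\mathbf 1^\top w_t\ge1/2$, and $w_{t+1}$ has at least $0.999m$ positive entries.*

*Then for all $t$, we have $T_t\le\tau_0$, $\|q_t\|\le2\tau_0$ and $F_{\lambda_t}(\theta_t)\ge5\lambda_t/(6g)$.*

*Proof.* Constants in $O(\cdot)$ depend only on $\nu$ and $\alpha$, and $c_0$ is chosen last. The hypotheses imply $M/\beta\le\delta\le c_0^2$ and $\chi\le2M$. Put $\nu_t=\lambda_t/g$.

**Step 1: the first block moves slowly.** Let $h=\mathcal S_{\lambda_t}(V^\top u_t)$. By (a),
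$$\|h\|^2+\lambda_t\|h\|_1=u_t^\top Vh\le2\|h\|+\lambda_t\|h\|_1/2.$$
So $\|h\|\le2$ and $\lambda_t\|h\|_1\le2$. Entrywise, $|q_{t+1}|\le|q_t|+\eta_t|h|$. Since $\lambda_t$ is nonincreasing,
$$\|q_t\|\le2T_t,\qquad\lambda_t\|q_t\|_1\le2T_t,\qquad\|Vq_t\|\le5T_t. \tag{C.1}$$

**Step 2: the decoys move together.** We have $\|Pw\|^2=\sum_{j,k}(w_j-w_k)^2/(2m)$. Soft thresholding applies the same 1-Lipschitz map to every entry, so it cannot increase this quantity. Hence $\|Pw_{t+1}\|\le\|Pw_t\|+\eta_t\|U^\top u_t\|$, and
$$\|Pw_t\|\le\sqrt M\,T_t. \tag{C.2}$$
Let $x_t=1-g\mathbf 1^\top w_t$ and $H_t=\delta+\chi T_t$. Then $r_t-x_t\phi=(b-\phi)-UPw_t-Vq_t$. Taking the norm, and then the inner product with $\phi$, gives
$$\|r_t-x_t\phi\|\le\delta+2MT_t,\qquad|x_t|\le\|r_t\|+H_t. \tag{C.3}$$

**Step 3: a potential.** Define
$$\Phi_t=\frac{F_{\lambda_t}(\theta_t)+\nu_t(H_t-1)}{1-\nu_t}=\|r_t\|+\frac{\nu_t}{1-\nu_t}\Big(\|r_t\|+H_t+g\|\theta_t\|_1-1\Big).$$
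The bracket is nonnegative by (C.3), because $g\|\theta_t\|_1\ge1-x_t$. Thus $\Phi_t\ge\|r_t\|$, and lowering $\nu_t$ cannot increase $\Phi_t$. By (A.2) with $x=\theta_t$,
$$\Phi_{t+1}\le\Phi_t+\frac{\pi_t-\eta_tD_t}{1-\nu_t},\qquad D_t:=\tfrac12\|G_t\|^2-\nu_t\chi. \tag{C.4}$$

**Step 4: the decoys absorb the signal.** Call step $t$ *aligned* if $|\phi^\top u_t|>(1+\nu)/2$. Sum the last $m$ entries of (A.1) and use $U\mathbf 1=0$. For an aligned step this gives
$$\|G_t\|\ge\sqrt m\,\big(g|\phi^\top u_t|-\lambda_t\big)\ge(1-\nu)\sqrt\beta/2.$$
For small $c_0$, it follows that
$$D_t\ge(1-\nu)^2\beta/16\ge M. \tag{C.5}$$
Let $t_1$ be the first step that is not aligned. Since $\Phi_0=1+O(\delta)$, summing (C.4) gives
$$T_t=O(1/\beta)=O(\delta/M)\qquad\text{for }t\le t_1.$$
If there is no such step, this bound holds for all $t$ and we go directly to Step 6.

At $t=t_1$, the component of $r_t$ orthogonal to $\phi$ has norm at least $\|r_t\|\sqrt{(1-\nu)/2}$. So (C.3) shows that $\|r_t\|$, $H_t$ and $|x_t|$ are all $O(\delta)$. In particular $t_1\ge1$, since $\|r_0\|\ge1-\delta$. Also the mean $\bar w$ of the entries of $w_t$ is at least $1/(2gm)$. Summing the inequality $|w_j|\le w_j+(w_j-\bar w)^2/(2\bar w)$ and using (C.2), we get
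$$g\|w_t\|_1\le1-x_t+\beta MT_t^2=1+O(\delta).$$
Together with (C.1), this gives $\Phi_{t_1}=O(\delta)$.

**Step 5: the iterates cannot leave.** We prove by induction that for $t\ge t_1$,
$$\Phi_t+\alpha M(T_t-T_{t_1})\le\Phi_{t_1}+\frac1{1-\nu}\sum_{t_1\le i<t}\pi_i. \tag{C.6}$$
The right side is $O(\delta)$, so (C.6) implies $T_t=O(\delta/M)$. No constant so far depends on $C_0$. Fix $C_0$ so that this bound and the bound on $T_t$ in Step 4 are both at most $\tau_0$.

Assume (C.6) at $t$. Then $T_{t+1}\le3\tau_0$. Since $D_t\ge-2M$, (C.4) gives $\Phi_{t+1}=O(\delta)$. By (C.3), $|x_t|$ and $|x_{t+1}|$ are $O(\delta)$, hence at most $1/2$. So the mean of $w_{t+1}$ is at least $1/(2gm)$. By (C.2), the number of its nonpositive entries is at most
$$(2gm)^2M(3\tau_0)^2=36C_0^2\,\frac{\beta\delta^2}{M}\,m\le36C_0^2c_0^2\,m\le\frac m{1000}.$$
Therefore $D_t\ge\alpha M$, by (C.5) if the step is aligned and by (b) otherwise. Now (C.4) gives (C.6) at $t+1$.

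**Step 6: conclusion.** We have shown that $T_t\le\tau_0$ for all $t$, and (C.1) then bounds $q_t$. Finally, $\Phi_t\ge0$ and $H_t=O(\delta)\le1/6$, so $F_{\lambda_t}(\theta_t)\ge5\nu_t/6$. ∎

## Appendix D: Proofs of Theorem 2 and Its Corollaries

**Proof of Theorem 2.** Multiplying $b$, the iterates, the steps and the excesses by the same positive number maps runs to runs. It leaves $u_t$ and $G_t$ unchanged. So assume $\|\theta^*\|=1$. In (B.1), put
$$\bar f=f+\frac{\sqrt{1-\gamma^2}}{\gamma m}Z\mathbf 1,\quad a=\|\bar f\|,\quad\phi=\bar f/a,\quad g=a\gamma,\quad U=\sqrt{1-\gamma^2}\,ZP. \tag{D.1}$$
Then $A$ has the form required by Lemma C.1. By Lemma A.2, w.h.p., $a=1+o(1)$ and
$$\|b-\bar f\|\le2\sigma+\frac2{\gamma\sqrt m}. \tag{D.2}$$
Suppose $w_{t+1}$ is positive on a set $J$ with $|J|\ge0.999m$. By (A.1), the entries of $-G_t$ on $J$ equal those of $\sqrt{1-\gamma^2}\,Z^\top u_t$ plus a constant. Lemma A.2 then gives
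$$\|G_t\|^2\ge0.7(1-\gamma^2)\,m/n. \tag{D.3}$$

We apply Lemma C.1 to the data $b/a$, with
$$\nu=0.21,\quad\alpha=0.02,\quad M=1.05K,\quad\delta=\frac{c_0}{2aR},\qquad\text{where }R=\gamma\sqrt n.$$
Set $c=C_0c_0/(10M)$, so that $\tau=a\tau_0=C_0c_0/(2MR)$. Choose $K$ so large that $C_0c_0/M+2/\sqrt K\le c_0/2$. We check the hypotheses for large $n$.

- We have $R\to\infty$ and $\sqrt{M/\beta}=\sqrt{1.05}/(aR)$. Hence $M/\beta\le\delta\le c_0\sqrt{M/\beta}$.
- By (D.2), $\sigma\le\tau$ and the choice of $K$, we have $\|b/a-\phi\|\le\delta$.
- The rescaled excess is at most $\tau_0\le\delta$, and $\lambda/g=1/(5a)\le\nu$.
- Condition (a) follows from (1) and Lemma A.1 applied to $V$.
- Since $\gamma\le1/2$, (D.3) gives $\|G_t\|^2\ge M/2$. Since $\chi\le1.01M$, we have $2(0.21\chi+0.02M)<M/2$. This proves (b).

Undoing the scaling gives $\sum_t\eta_t\le\tau$, $\|q_t\|\le2\tau$ and $F_\lambda(\theta_t)\ge5a\lambda/(6g)=1/6$. ∎

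**Proof of Corollary 3.** We show by induction that $\eta_t\le\tau$. For $t=0$, apply Theorem 2 to the one-step run. If $\eta_{t-1}\le\tau<\eta_t$, the first member of the chain that exceeds $\tau$ lies in $(\tau,2\tau]$ and passes. Using it as step $t$ gives a run that contradicts Theorem 2. So the theorem applies to the whole run.

By (A.1), $\|\theta_{t+1}-\theta_t\|\le\eta_t(\|A\|+\lambda\sqrt d)$. Since $\sum_t\eta_t<\infty$, the iterates converge. The rules of Section 2.2 can fail to produce a step only where $r_t=0$. In an infinite run, $\eta_t\to0$. For residual steps this means $r_t\to0$. For the two searches, $2\eta_t$ must fail infinitely often, and each failure implies $\|r_t\|<2\eta_t\|A\|^2$. In every case $r(\theta_\infty)=0$, and $\theta_\infty$ is not optimal by (3).

For residual steps we also have $\|r_{t+1}-r_t\|\le\kappa\|A\|(\|A\|+\lambda\sqrt d)\|r_t\|$. So no $r_t$ vanishes when $\kappa$ is small, as claimed in the first remark. ∎

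**Proof of Corollary 4.** An untested step has size $1/L_{\max}\le\sigma\le\tau$ and excess at most $2\sigma\|A\|^2$. The induction above therefore applies for the first $\tau/(2\sigma\|A\|^2)$ steps. When $d\le2m$, (B.1) and (G1) give $\|A\|=O(\lambda\sqrt n)$ w.h.p. ∎

## Appendix E: Proof of Theorem 5

We count nonzero entries, in the spirit of Xiao and Zhang (2013). Put $p=2\|\Sigma\|^{1/2}$. On the event of Lemma A.1, every set $I$ of columns satisfies
$$\|A_I\|\le p+0.05\lambda\sqrt{|I|}. \tag{E.1}$$
Fix $\theta$ with $k$ nonzero entries. Let $G$ and $G'$ correspond to the steps $\eta$ and $2\eta$, and let $k^+$ be the number of nonzero entries after the step $\eta$. We claim that if $2\eta$ fails, then
$$\sqrt{k^+}\le\tfrac12\sqrt k+10p/\lambda. \tag{E.2}$$

First, (A.1) and (E.1), applied on the new support, give $\|G\|\ge0.95\lambda\sqrt{k^+}-p$. The length of a proximal gradient step is nondecreasing in $\eta$ (Beck, 2017, Theorem 10.9), so $\|G\|\le2\|G'\|$.

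Next, $G'$ is supported in $\operatorname{supp}(\theta)\cup I_0$, where $I_0=\{j:|A_j^\top u|>\lambda\}$. By (E.1), $\lambda\sqrt{|I_0|}\le p/0.95$. By (A.3), failure of $2\eta$ implies $\|G'\|^2<4\|AG'\|$. Hence
$$\|G'\|\le4p+0.2\big(\lambda\sqrt k+p/0.95\big).$$
Combining these bounds proves (E.2).

Almost surely, $b$ lies in no span of $n-1$ columns of $A$. So all vectors with fewer than $n$ nonzero entries have residual norm at least some $r_{\min}>0$. Note also that $20p/\lambda\le\sqrt n/4$.

The search always terminates. This is clear if $r(\theta)\ne0$. If $r(\theta)=0$, then $k\ge n$, and $k^+\ge k$ for small $\eta$. So (E.2) shows that small steps pass.

Suppose $\sum_t\eta_t<\infty$. Then $2\eta_t\le\bar\eta$ for all large $t$, so $2\eta_t$ fails for all large $t$. By (E.2), eventually $\|\theta_t\|_0<n$. Failure then requires $2\eta_t>r_{\min}/\|A\|^2$, which contradicts $\eta_t\to0$.

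Thus $\sum_t\eta_t=\infty$. For any minimizer $\hat\theta$, (A.2) shows that $F_\lambda(\theta_t)$ and $\|\theta_t-\hat\theta\|$ are nonincreasing, and that
$$F_\lambda(\theta_t)-F_\lambda(\hat\theta)\le\frac{\|\theta_0-\hat\theta\|^2}{2T_t}\to0.$$
So the iterates have a cluster point that is a minimizer. The distance to it is nonincreasing, and therefore the whole sequence converges to it. ∎

## Appendix F: Proof of Theorem 6

In each case we verify the hypotheses of Lemma C.1 without reference to how the steps are chosen. The chain argument of Corollary 3 then removes the condition $\eta_t\le2\tau_0$ for gradual rules.

**Part (I).** Take $\nu=0.9$ and $\alpha=0.02$, and let $C_0$ be the resulting constant. Define $\gamma$ by $\varsigma:=\sqrt{1-\gamma^2}=1/(300C_0)$, and let $C=3/(1-\gamma)$. Lemma B.1 gives the claim about the minimizer.

Use (D.1), rescale by $a$, and put $M=1.05\varsigma^2m/n$ and $\delta=M/\beta\asymp1/n$. For large $n$, we have $g\in[0.98,1.02]$ and $\delta\le c_0\sqrt{M/\beta}$. By (D.2), $\|b/a-\phi\|=O(n^{-3/2})\le\delta$. Condition (a) holds because $V=f$. All columns of $[f,Z]$ have norm $1+o(1)$ w.h.p., so
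$$\|A_j-A_k\|\le3\varsigma\le0.01\qquad\text{for all }j,k. \tag{F.1}$$
In particular, $\lambda_{[0]}\le1.02$. Since $\omega_\lambda(0)=\lambda_{[0]}-\lambda$, the first step uses either $\lambda<0.8\lambda_{[0]}$ or $\lambda=\lambda_{[N]}$. In both cases $\lambda_0\le\nu g$.

It remains to check (b). If $\lambda_t\le1/5$, then $\lambda_t/g\le0.21$, and (b) follows from (D.3) as in Appendix D.

If $\lambda_t>1/5$, the stage is not the last, so $\omega_{\lambda_t}(\theta_t)>1/20$. By (F.1) and the Lipschitz property of soft thresholding, any two entries of $\theta_t$ differ by at most
$$3\varsigma T_t\le\frac{3\varsigma C_0}{g^2m}<\frac1{2gm}.$$
The mean of $w_t$ is at least $1/(2gm)$, so every entry of $\theta_t$ is positive. Hence $\omega_{\lambda_t}(\theta_t)=\max_j|A_j^\top u_t-\lambda_t|$. By (F.1), $|A_j^\top u_t-\lambda_t|\ge1/25$ for every $j$. Applying (A.1) to the positive entries of $w_{t+1}$ gives $\|G_t\|^2\ge0.999m/625\ge6M$ for large $n$. This proves (b).

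Lemma C.1 now gives $\|[\theta_t]_S\|\le2aC_0/\beta=O(1/d)$.

**Part (II).** Let $V\in\mathbb R^{n\times s^*}$ be any fixed matrix with orthonormal columns, and let $\theta^*$ equal $1/\sqrt{s^*}$ on these coordinates and zero elsewhere. Put $\phi=V\theta_S^*$ and $\Pi=I-\phi\phi^\top$. With $m=Kn$ and $Z$ as in Lemma A.2, define
$$g=\sqrt{\varrho/s^*},\qquad U=\sqrt{1-g^2}\,\Pi ZP,\qquad A=[\,V,\ g\phi\mathbf 1^\top+U\,].$$
Let $M=1.05(1-g^2)K\ge(1-\varrho)K$, and note that $\beta=\varrho Kn/s^*$. W.h.p., all columns have norm $1+o(1)$, and $\|A\|\le1+\sqrt\beta+\sqrt M=O(\sqrt{n/s^*})$. Lemma B.1 applies with $\gamma=g$ and $C=3/(1-\sqrt\varrho)$.

Since $\|A^\top\phi\|_\infty=1/\sqrt{s^*}$ and $\|e\|\le2n^{-2}$, we have $\lambda_{[0]}=(1+o(1))/\sqrt{s^*}$. So for large $n$,
$$\lambda_{[1]}/g\le(1+o(1))\sqrt\varrho\le\nu:=\varrho^{1/3}.$$
Take $\delta=M/\beta\asymp s^*/n=o(1)$. Then $\|b-\phi\|=\|e\|\le\delta\le c_0\sqrt{M/\beta}$. Condition (a) is immediate, and $U^\top\phi=0$ gives $\chi=5$.

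At a step covered by (b), we have $\|\Pi u_t\|^2\ge(1-\nu)/2$. By (A.1) and Lemma A.2 with $v=\Pi u_t$,
$$\|G_t\|^2\ge0.7(1-g^2)K\,\frac{1-\nu}2=\frac{(1-\nu)M}3.$$
This proves (b) with $\alpha=(1-\nu)/12$, once $K\ge10^4$ is so large that $(1-\nu)M\ge60$. Lemma C.1 gives $\|[\theta_t]_S\|\le2C_0/\beta=O(s^*/n)=o(1)$. ∎
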